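# Coded Pairwise Noise for Private Federated Learning: Paying Only for the Uncertainty in the Number of Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning (FL) can achieve differential privacy (DP) against an untrusted server with one upload per round, by masking updates with pairwise and individual Gaussian noise. In LightDP-FL and CorDP-DME, however, each straggler leaves uncancelled noise. If each of $N$ uploads is lost with probability $p$, their noise variance is of order $pN$ times that of a trusted server. We propose CodedDP-FL, which uses the same pairwise seeds and a single, longer upload, but spreads the masks along a public random code. Its noise depends on the width of the range of straggler counts rather than on the largest count. With $\bar C$ colluders, the factor $pN$ becomes $\tilde O(p\bar C+\sqrt{pN})$. We prove a converse for all one-upload schemes, with arbitrary keys, encoders and decoders. It is tight up to a constant for straggler counts in a given range, and up to the square root of a logarithm for independent losses. For convex training, we remove that logarithm and keep the upload at the model size, at the price of more rounds.

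## I. Introduction

### A. Background and Motivations

An FL server needs the average of the clients' updates, but the updates can reveal their data. Local noise prevents this at a large cost in accuracy. Secure aggregation restores the accuracy, but needs a recovery phase when clients straggle.

LightDP-FL, due to Hong, Lin and Duan [1], avoids this phase by using pairwise masks of moderate variance. It protects the received uploads against $\bar C$ colluders for every straggler count $S\in[0,\bar S]$. With pairwise variance $\sigma_K^2$ and individual variance $\sigma_U^2$, its aggregate has noise variance
$$\frac{S\sigma_K^2+\sigma_U^2}{N-S}\tag{1}$$
per coordinate. The main result of [1] minimizes the expectation of (1) under a privacy constraint, and independent link failures are suggested there as a model for $S$.

The growth with $S$ cannot be tuned away. Each upload must be private on its own, so its noise variance must be at least of the order of the variance $\sigma^2$ that a trusted server would add to the sum. Exchangeable noise terms have correlation at least $-1/(N-1)$. Hence
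$$\operatorname{Var}(\text{average noise})\ \ge\ \frac{S}{(N-1)(N-S)}\operatorname{Var}(\text{noise of one upload}).\tag{2}$$
This holds even if $S$ is known in advance, and it also covers the unbiased estimator of CorDP-DME [2]. With a constant fraction of stragglers, both schemes gain only a constant factor over local noise. We ask whether a single upload can do better.

**Table I.** Noise variance in units of $\sigma^2/N^2$, with loss probability $p\le1/8$, $\bar C\le N/8$ and large $pN$.

| Scheme | Recovery phase | Noise |
|---|---|---|
| Local noise | no | $\Theta(N)$ |
| Secure aggregation with DP [3], [4] | yes | $O(1)$ |
| LightDP-FL [1], CorDP-DME [2] | no | $\Omega(pN)$ |
| **CodedDP-FL** | no | $\tilde O(p\bar C+\sqrt{pN})$ |
| **Any one-upload scheme** | no | $\Omega(p\bar C+\sqrt{pN})$ |

### B. Contributions

Our key idea is to assign a public direction to each client and to place every mask shared with that client along its direction. The server removes the stragglers' masks by a projection. The dimension that remains controls both accuracy and leakage.

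- **Main result.** Suppose at most $\bar S$ clients straggle, of whom at least $\underline S$ are honest. We replace the straggler factor $\bar S$ by $O(\bar S-\underline S)$ plus a logarithm (Proposition 3).
- **Independent losses.** For constant $p$ and $\bar C\le\sqrt N$, the noise variance falls by a factor $\tilde\Omega(\sqrt N)$ (Proposition 4). The privacy term of the convex training bound falls by a factor $\Omega(N^{1/4})$ (Proposition 2).
- **Optimality.** We give lower bounds for every one-upload scheme in both models (Proposition 5).
- **Worst-case protection.** Combined with LightDP-FL, the scheme keeps the privacy of LightDP-FL for every straggler pattern. Under independent losses it is polynomially more private, at asymptotically the same noise level (Proposition 6).

The gain requires that some honest uploads are never seen by the adversary. Our converse shows that this is necessary. The other cost is a longer upload, which can be traded for training rounds.

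Section II reviews earlier work and Section III gives the model. Section IV describes the scheme, Section V analyzes it, and Section VI evaluates the bounds. Section VII concludes.

## II. Related Work

### A. Secure Multi-Party Computation (SMPC) Schemes

**Interactive aggregation.** SecAgg [3] cancels pairwise masks and repairs dropouts interactively, and Dordis [4] adds DP noise to it. Wan et al. [5] multiply shared keys by public coding vectors, as we do. Their scheme works over a finite field and uses a second round.

**Ad hoc computation.** The idea of a one-message protocol that relies on a promise about the number of senders is due to Beimel, Gabizon, Ishai and Kushilevitz [6]; see also [7]. These protocols compute an exact function of $k$ senders from predistributed randomness. With more senders, the function is revealed on every $k$-subset, which for sums exposes differences of inputs. We determine what the surplus senders cost under DP.

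### B. Differential Privacy (DP)

Pairwise Gaussian noise is used in GOPA [8] and DECOR [9]. The closest results to ours are [1] and CorDP-DME [2], which optimizes the noise covariance when the adversary sees every upload. IncA [10] reduces the effect of dropouts through repeated exchanges. Pathegama et al. [11] approach the optimal central cost under pure DP, without dropouts. Amplification by random participation [12] exploits uncertainty about who took part, whereas our server knows exactly who is missing.

We borrow random projection of updates from work on compressed private aggregation [13]. Our converse combines subset queries [14] with fingerprinting [15], [16].

## III. System Model and Problem Statement

### A. System Model

A server works with a set $\mathcal N$ of $N$ clients. In a round, client $i$ computes an update $x_i\in\mathbb R^d$. Replacing one of its samples moves $x_i$ by at most $\Delta$ in Euclidean norm.

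In a *one-upload scheme*, the parties hold data-independent keys, and each client sends one function of its update and keys. The uploads of a set $\mathcal N_S$ of $S$ stragglers are lost. Write $\mathcal U=\mathcal N\setminus\mathcal N_S$ and $K=N-S$, and let
$$\bar x=\frac1K\sum_{i\in\mathcal U}x_i,\qquad \nu^2=\frac1K\sum_{i\in\mathcal U}\|x_i-\bar x\|^2 .$$
The server outputs $\hat x$, with error $\mathrm{MSE}=\mathbb E\|\hat x-\bar x\|^2$.

### B. Attack Model

All parties follow the protocol. The adversary knows the server's state, including $\mathcal N_S$ and the received uploads. It also knows the data and keys of a fixed set $\mathcal N_C$ of at most $\bar C$ colluders. The other clients are *honest*. As in [1], the lost upload of an honest client is not observed.

Both sets are independent of the data and keys. We consider two straggler models.

- **Window model.** The sets are arbitrary subject to $|\mathcal N_S|\le\bar S$ and $|\mathcal N_S\setminus\mathcal N_C|\ge\underline S$. Here $0\le\underline S\le\bar S\le N-2$ and $\bar C+\underline S<N$. We put $W=\bar S-\underline S$. The privacy requirement of [1] is the case $\underline S=0$.
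- **Bernoulli model.** Each upload is lost independently with probability $p$. Probabilities include the link failures.

### C. Problem Statement

We use Gaussian DP [17] with a failure probability, in the style of [18].

**Definition 1.** A scheme is *$(\mu,\beta)$-private* if the following holds for each admissible adversary and each replacement of one honest sample. The two laws of the view can be written as
$$(1-\beta)P_0+\beta P_1\quad\text{and}\quad(1-\beta)P_0'+\beta P_1',$$
where one randomized map sends $\mathsf N(0,1)$ to $P_0$ and $\mathsf N(\mu,1)$ to $P_0'$.

The Gaussian tail bound then gives $\big(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\ \delta+\beta\big)$-DP for every $\delta\in(0,1)$. We use two further properties.

- **Conditioning.** Suppose a scheme is $(\mu,\beta)$-private given a data-independent variable, except for values of total probability $\beta'$. Mixing the maps shows that it is $(\mu,\beta+\beta')$-private.
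- **Composition.** Adaptive $(\mu_t,\beta_t)$-private rounds are jointly $\big((\sum_t\mu_t^2)^{1/2},\sum_t\beta_t\big)$-private. Indeed, when no round uses its second component, the view is a randomized function of independent unit Gaussians with means $0$ or $\mu_t$.

Our goal is to minimize the MSE under Definition 1. Throughout, $0<\beta<1$ and
$$\sigma=\Delta/\mu,\qquad\tau=\ln(3/\beta),\qquad\psi(q)=q+2\sqrt{q\tau}+2\tau .$$

## IV. The Proposed CodedDP-FL Scheme

### A. Generation of Pairwise Noise

Each pair $i<j$ derives $r_{ij}\sim\mathsf N(0,\sigma_K^2I_d)$ from its shared seed. We set $r_{ji}=-r_{ij}$ and $r_{ii}=0$. A public seed gives a *code* of independent vectors $a_1,\dots,a_N\sim\mathsf N(0,I_L)$. All these variables are fresh in each round. Like [1], we treat pseudorandom outputs as random and real arithmetic as exact.

### B. Local Parameter Updates

Client $i$ draws an $L\times d$ matrix $E_i$ with independent $\mathsf N(0,\sigma_U^2)$ entries and uploads
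$$Y_i=a_ix_i^\top+\sum_{j\in\mathcal N}a_jr_{ij}^\top+E_i .\tag{3}$$
Taking $L=1$ and all $a_i=1$ would give the upload of LightDP-FL.

### C. Global Aggregation

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{a_j:j\in\mathcal N_S\}^\perp$. The server computes
$$y=\sum_{i\in\mathcal U}Y_i^\top\Pi a_i,\qquad Z=\sum_{i\in\mathcal U}\|\Pi a_i\|^2,$$
and outputs $\hat x=y/Z$ when $S<L$.

The mask $r_{ij}$ enters $y$ with coefficient $a_j^\top\Pi a_i$. This vanishes if $j$ straggles, and otherwise equals the coefficient of $r_{ji}=-r_{ij}$. Thus all pairwise noise cancels:
$$y=\sum_{i\in\mathcal U}\|\Pi a_i\|^2x_i+\sum_{i\in\mathcal U}E_i^\top\Pi a_i .\tag{4}$$

## V. Theoretical Analysis

### A. Privacy Analysis

The adversary can decode many subsets of the received uploads, so we analyze its whole view. Fix an honest client $i\in\mathcal U$. Choose a set $J$ of honest stragglers with $q=L-|J|\ge2$. Choose also a set $I$ of $n$ honest clients that contains $i$ and avoids $J$.

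Let $b_k$ be the projection of $a_k$ onto $\operatorname{span}\{a_j:j\in J\}^\perp$, and let $B$ have rows $b_k^\top$, $k\in I$. Let $P$ be the orthogonal projection onto the column space of $B$, and put $\kappa=P_{ii}\|b_i\|^2$.

**Lemma 1.** *There is a function $H\ge0$ of the code, with $\mathbb EH\le2N$, such that the following holds. Given the code, the views for inputs $x_i$ and $x_i+v$ are images under one map of two identity-covariance Gaussian vectors. The squared distance between their means is*
$$\|v\|^2\big(\kappa/\sigma_U^2+H/\sigma_K^2\big).$$

**Lemma 2.** *We have $\mathbb E\kappa\le q(q+2)/n$ and $\Pr(\kappa>\psi(q)^2/n)\le2e^{-\tau}$.*

The proofs are in Appendices A and B.

**Proposition 1.** *In the window model with $L\ge\underline S+2$, a round is $(\mu,\beta)$-private if*
$$\frac{\psi(L-\underline S)^2}{(N-\bar C-\underline S)\,\sigma_U^2}+\frac{6N}{\beta\sigma_K^2}\le\frac1{\sigma^2}.\tag{5}$$

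*Proof.* The view does not depend on an honest straggler's input. For any other honest client, take $|J|=\underline S$ and $n=N-\bar C-\underline S$. Markov's inequality gives $\Pr(H>6N/\beta)\le\beta/3$, and the tail bound of Lemma 2 fails with probability at most $2\beta/3$. For all remaining codes, the distance in Lemma 1 is at most $\mu$. ∎

### B. Convergence Analysis

We first compute the error of one round exactly.

**Lemma 3.** *Fix $\mathcal N_S$ with $S<L$ and $z=(L-S)(N-S)>2$. Then $\mathbb E\hat x=\bar x$ and*
$$\mathrm{MSE}=\frac{d\sigma_U^2}{z-2}+\frac{2\nu^2}{z+2}.\tag{6}$$

*Proof.* See Appendix C. ∎

Unlike (1), this does not involve $\sigma_K$. For training, we make two assumptions.

**Assumption 1.** Each client has $M$ samples. On a compact convex set of diameter $\Lambda$, each sample's loss is convex and differentiable, with gradient norm at most $G$. The local loss $F_i$ averages the client's samples, and $F=\frac1N\sum_iF_i$.

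**Assumption 2.** The straggler sets are i.i.d. across rounds, with a law invariant under permutations of the clients.

Let $2\le L<N-\bar C$, and let $S_H$ count the stragglers among $N-\bar C$ fixed clients. Put $q=\max\{2,L-S_H\}$ and $z=(L-S)^+(N-S)$, and suppose $\mathbb Ez>0$. For $T$ rounds, define
$$\Psi=\Big(1+\frac1N\Big)\frac{\big(\sqrt{\mathbb E[q(q+2)]}+\psi(L)\sqrt{\tau/T}\big)^2}{(N-\bar C-L)\,\mathbb Ez},\qquad \zeta=\frac{\mathbb E[z(z+2)]}{(\mathbb Ez)^2}.\tag{7}$$

Fix $1\le m\le d$. Each round draws a public, uniformly random $m\times d$ matrix $\Phi$ with orthonormal rows. At the current model $\omega$, clients apply (3) in dimension $m$ to $x_i=\Phi\nabla F_i(\omega)$. The server takes a projected gradient step using $\hat g=\frac dm\Phi^\top y/\mathbb Ez$.

**Proposition 2.** *Under Assumptions 1 and 2, with the variances and step size given in Appendix D, the whole training is $(\mu,2T\beta)$-private. The average iterate $\bar\omega$ satisfies*
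$$\mathbb EF(\bar\omega)-\min F\le\Lambda G\left(\sqrt{\frac{\zeta d}{mT}}+\frac{2}{M\mu}\sqrt{d\,\Psi\,\frac{\psi(m)}m}\right).\tag{8}$$

*Proof.* See Appendix D. ∎

**Example 1.** Consider the Bernoulli model with $p\le1/8$, $\bar C\le N/8$ and $pN\ge\tau$. Put
$$W_p=p\bar C+\sqrt{pN},\qquad L=\lceil pN+W_p\rceil .$$
Then $\tau\le L\le4pN\le\min\{N/2,\,4W_p^2\}$, and Jensen's inequality gives $\mathbb Ez\ge NW_p/2$. Both $L-S$ and $L-S_H$ have second moment $O(W_p^2)$. Hence $\zeta=O(1)$, and $\Psi=O(W_p/N^2)$ once $T\ge\tau L$.

If $m=\lfloor d/L\rfloor\ge\tau$, each upload has at most $d$ entries, and (8) becomes
$$O\left(\Lambda G\sqrt{\frac LT}+\frac{\Lambda G\sqrt{d\,(p\bar C+\sqrt{pN})}}{NM\mu}\right).$$
By (2), the same analysis of LightDP-FL has $pN$ in place of $p\bar C+\sqrt{pN}$, however large $T$ is.

### C. Noise Variance Optimization

We return to one round and write $L=\bar S+R$. For large $\sigma_K$, (5) and (6) make the noise roughly proportional to $(R+W)^2/R$, which is smallest at $R=W$. This gives our main result.

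**Proposition 3.** *In the window model, set $R=\max\{W,\lceil\tau\rceil\}$, $L=\bar S+R$, and*
$$\sigma_U^2=\Big(1+\frac1N\Big)\frac{\psi(R+W)^2}{N-\bar C-\underline S}\,\sigma^2,\qquad\sigma_K^2=\frac{6N(N+1)}\beta\,\sigma^2 .$$
*Then CodedDP-FL is $(\mu,\beta)$-private and unbiased. For every admissible straggler set,*
$$\mathrm{MSE}\le\frac{c\,d\sigma^2R}{(N-\bar C-\underline S)(N-\bar S)}+\frac{2\nu^2}{R(N-\bar S)},\tag{9}$$
*where $c\le140$, and $c\to4$ as $W/\tau\to\infty$.*

*Proof.* The variances satisfy (5) with equality. In Lemma 3, $z\ge z_0:=R(N-\bar S)\ge4$. Thus (9) holds with
$$c=\Big(1+\frac1N\Big)\frac{\psi(R+W)^2}{R^2}\cdot\frac{z_0}{z_0-2}.$$
Since $W,\tau\le R$, we have $\psi(R+W)\le(4+2\sqrt2)R$, so $c\le140$. If $W/\tau\to\infty$, the three factors tend to $1$, $4$ and $1$. ∎

Independent losses produce a narrow window with high probability. Splitting the clients into groups trades accuracy for upload size.

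**Proposition 4.** *Consider the Bernoulli model with $p\le1/8$ and $\bar C\le N/8$. Let $g$ divide $N$, with $pg\ge\tau$. Running CodedDP-FL in random groups of size $g$ gives a $(\mu,2\beta)$-private scheme with $L\le8pg$. Except with probability $\beta N/g$ over the groups and links, it is conditionally unbiased and*
$$\mathrm{MSE}=O\left(\frac{d\sigma^2}{N^2}\Big(p\bar C+N\sqrt{p\tau/g}\Big)+\frac{\nu^2}{N\sqrt{pg\tau}}\right).$$
*In particular, $g=N$ gives the noise factor $p\bar C+\sqrt{pN\tau}$.*

*Proof.* See Appendix E. ∎

The next result allows biased and nonlinear schemes, unlimited uploads, and keys from a trusted dealer.

**Proposition 5.** *There is an absolute constant $c_0>0$ with the following property. Let the inputs range over a ball of radius $\Delta/2$, with any replacement of one input counted as adjacent. Let $\mu\le1$ and $\beta\le1/(400N)$. Every $(\mu,\beta)$-private one-upload scheme has worst-case error as follows.*

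*(a) In the window model,*
$$\mathrm{MSE}\ge c_0\min\Big\{\Delta^2,\ \frac{d\sigma^2W}{N(N-\bar S)}\Big\}.$$

*(b) In the Bernoulli model with $p\le1/8$, $\bar C\le N/8$ and $pN\ge1/c_0$,*
$$\mathrm{MSE}\ge c_0\min\Big\{\Delta^2,\ \frac{d\sigma^2(p\bar C+\sqrt{pN})}{N^2}\Big\}.$$

*Proof.* See Appendix F. ∎

For these inputs $\nu^2\le\Delta^2/4$, and returning the center of the ball has error at most $\Delta^2/4$. Hence (9) and part (a) determine the minimax error up to a constant whenever $W\ge\tau$, $\bar C+\underline S\le N/2$ and $dW^2\ge\mu^2N$.

Likewise, take $g=N$ in Proposition 4 and return the center on the exceptional event. This matches part (b) up to $O(\sqrt\tau)$ when $d\ge1/p$ and $\beta\le N^{-2}$.

- **Impact of stragglers.** Only the fluctuation $\sqrt{pN}$ of their number is paid for.
- **Impact of colluders.** About $p\bar C$ uploads are lost to the decoder but known to the adversary. This limits the gain to $O(N/\bar C)$.
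- **Impact of unusually good links.** Privacy weakens if fewer than $\underline S$ honest uploads are lost. The following combination guards against this.

**Proposition 6.** *Run the scheme of Proposition 3 on the masked updates of LightDP-FL, with any variances for the latter and independent randomness. The result is at least as private as LightDP-FL for every colluder and straggler set. It is also $(\mu,\beta)$-private in the window model. For $1\le S\le\bar S$, its MSE is at most*
$$\Big(1+\frac{2N}{RS}\Big)\mathrm{MSE}_{\rm Light}+\text{the right side of (9)},$$
*where $\mathrm{MSE}_{\rm Light}$ is the error of LightDP-FL.*

*Proof.* The new view can be simulated from the LightDP-FL view. Conditional on the inner masks $\xi_i$, the inputs $x_i+\xi_i$ have sensitivity $\Delta$, so Proposition 1 also applies.

By conditional unbiasedness, the two errors add. The masks increase $\nu^2$ by at most $\mathbb E\|\xi_1\|^2$ in expectation. By (2), this is at most $(NK/S)\,\mathrm{MSE}_{\rm Light}$. Now use (6) with $z\ge RK$. ∎

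For example, take constant $p\le1/8$, $\bar C\le\sqrt N$, and the window of Appendix E with $g=N$. If LightDP-FL is calibrated to level $\mu_0$, the combination reaches any level $\mu\gg\mu_0(\tau/N)^{1/4}$ in the Bernoulli model. Its error is $(1+o(1))\mathrm{MSE}_{\rm Light}+O(\nu^2N^{-3/2})$ with high probability over the links.

## VI. Numerical Evaluation

We evaluate (7) for $p=0.1$ in the limit $\tau/T\to0$. We use $q(q+2)\le(L-S_H+1)^2+8$ and $\mathbb Ez\ge(L-pN)(N-L)$. For LightDP-FL with per-upload variance at least $\sigma^2$, (2) gives a noise factor of at least $pN$. These are values of proved bounds; we have not run training experiments.

**Table II.** Noise factors in the units of Table I.

| $N$ | $\bar C$ | $L$ | LightDP-FL | CodedDP-FL ($N^2\Psi$) |
|---|---|---|---|---|
| $10^3$ | 30 | 110 | $\ge100$ | $\le39$ |
| $10^4$ | 100 | 1030 | $\ge1000$ | $\le109$ |
| $10^5$ | 300 | 10100 | $\ge10000$ | $\le325$ |

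The gain grows with the population. We claim none at the scale $N=50$ of the experiments in [1].

## VII. Conclusion

When lost uploads stay unseen, the error of one-upload private aggregation is governed by the uncertainty in the straggler count. Coded pairwise noise attains the optimal order with the key setup of LightDP-FL. It remains open whether a single round can reach this error with uploads of size $O(d)$.

## Appendix A: Proof of Lemma 1

Let $u=Pe_i\in\mathbb R^I$. Since $PB=B$, we have $\sum_{l\in I}u_lb_l=b_i$. Also $\|u\|^2=u_i=P_{ii}$. For $k,l\in I$, define
$$h_{kl}=\mathbf 1_{k=i}\,u_l-\mathbf 1_{l=i}\,u_k .$$
Then $\sum_{l\in I}h_{kl}b_l=(\mathbf 1_{k=i}-u_k)b_i$.

Put $c_k=a_k-b_k$. For $k\in I$, the vector
$$t_k=\mathbf 1_{k=i}\,c_i-\sum_{l\in I}h_{kl}c_l$$
lies in the span of the almost surely independent vectors $a_j$, $j\in J$. Define $h_{kj}$ by $t_k=\sum_{j\in J}h_{kj}a_j$. Set $h_{jk}=-h_{kj}$, and set all remaining entries to zero. Then $h$ is antisymmetric and
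$$\sum_{l\in\mathcal N}h_{kl}a_l+u_kb_i=\mathbf 1_{k=i}\,a_i\qquad(k\in I).\tag{10}$$

Shift each $r_{kl}$ by $h_{kl}v$, and each $E_k$, $k\in I$, by $u_kb_iv^\top$. By (10), this adds $a_iv^\top$ to $Y_i$ and changes no other upload outside $J$. It changes no colluder's key. Its effect on the view is therefore exactly that of replacing $x_i$ by $x_i+v$. In standardized coordinates the shift has the stated squared length, with $H=\sum_{k<l}h_{kl}^2$.

It remains to bound $\mathbb EH$. Pairs within $I$ contribute $\sum_{l\ne i}u_l^2=P_{ii}-P_{ii}^2\le1/4$.

For the other pairs, condition on $(a_j)_{j\in J}$ and $B$. The $c_k$ are then independent standard Gaussians on the span of the $a_j$. We have $t_i=c_i-\sum_{l\ne i}u_lc_l$ and $t_k=u_kc_i$ for $k\ne i$. If $A$ is the Gram matrix of $(a_j)_{j\in J}$, the expected contribution is
$$\Big(1+2\sum_{l\ne i}u_l^2\Big)\operatorname{tr}A^{-1}\le\tfrac32\operatorname{tr}A^{-1}.$$
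The reciprocal of $(A^{-1})_{jj}$ is the squared distance from $a_j$ to the span of the others. Its law is $\chi^2_{q+1}$, so $\mathbb E\operatorname{tr}A^{-1}=|J|/(q-1)\le N$. Hence $\mathbb EH\le2N$. ∎

## Appendix B: Proof of Lemma 2

The Chernoff bound of Laurent and Massart [19, Lemma 1] gives $\Pr(\chi_q^2>\psi(q))\le e^{-\tau}$. It uses only the moment generating function.

Let $X$ be $n$ times the squared projection of a unit vector onto a uniform $q$-dimensional subspace of $\mathbb R^n$. Then $\chi_q^2$ has the law of $X\chi_n^2/n$, with independent factors. Jensen's inequality gives $\mathbb Ef(X)\le\mathbb Ef(\chi_q^2)$ for convex $f$. Therefore
$$\mathbb EX^2\le q(q+2),\qquad\Pr(X>\psi(q))\le e^{-\tau}.\tag{11}$$

Given $(a_j)_{j\in J}$, the $b_k$ are independent standard Gaussians in dimension $q$. Thus $\|b_i\|^2\sim\chi_q^2$. If $q<n$, the column space of $B$ is uniform, so $nP_{ii}$ satisfies (11). If $q\ge n$, it does so because $nP_{ii}\le q$. Cauchy–Schwarz and a union bound give the two claims. ∎

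## Appendix C: Proof of Lemma 3

Given $\Pi$, the variables $\|\Pi a_i\|^2$, $i\in\mathcal U$, are i.i.d. $\chi^2_{L-S}$. Hence $Z\sim\chi_z^2$, and the weights $\|\Pi a_i\|^2/Z$ are Dirichlet with all parameters $(L-S)/2$. They have mean $1/K$ and covariance
$$\frac{2}{K(z+2)}\Big(I_K-\frac1K\mathbf 1\mathbf 1^\top\Big).$$
The weighted average of the inputs thus has mean $\bar x$ and mean squared error $2\nu^2/(z+2)$.

By (4), the remaining part of $\hat x$ is $\mathsf N(0,\sigma_U^2I_d/Z)$ given the code. Finally, $\mathbb E[1/Z]=1/(z-2)$. ∎

## Appendix D: Proof of Proposition 2

We use Bernstein's inequality. If $X$ is a sum of independent variables in $[0,b]$ and $\mathbb EX\le a$, then
$$\Pr\big(X>a+\sqrt{2ab\tau}+2b\tau/3\big)\le e^{-\tau}.\tag{12}$$
Choose
$$\Delta^2=\frac{4G^2\psi(m)}{M^2d},\qquad\sigma_U^2=T\sigma^2\Psi\,\mathbb Ez,\qquad\sigma_K^2=\frac{6N(N+1)}{\beta}\,T\sigma^2 .$$

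**Privacy.** Fix an honest client $i$, and enlarge the colluder set to size $\bar C$ without including $i$. In round $t$, apply Lemma 1 with $|J|=\min\{S_H,L-2\}$ and $n=N-\bar C-L$, choosing the sets by a fixed rule. This defines $\kappa_t$ and $H_t$, which we set to zero if $i$ straggles. These pairs are i.i.d. and independent of the data.

Lemma 2 gives $\mathbb E\kappa_t\le\mathbb E[q(q+2)]/n$. Except with probability $3Te^{-\tau}$, every round has $\kappa_t\le\psi(L)^2/n$ and $H_t\le6N/\beta$. Apply (12) to the $\kappa_t$ truncated at $\psi(L)^2/n$. Except with further probability $e^{-\tau}$,
$$\sum_t\kappa_t\le\frac Tn\Big(\sqrt{\mathbb E[q(q+2)]}+\psi(L)\sqrt{\tau/T}\Big)^2=\frac{N}{N+1}\cdot\frac{\sigma_U^2}{\sigma^2}.$$

Condition on codes and straggler sets satisfying these bounds. Given the earlier views, replacing a sample moves the gradient by a fixed vector of norm at most $2G/M$. By (11), its image under the fresh $\Phi$ has norm at most $\Delta$, except with probability $e^{-\tau}$.

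Round $t$ is therefore $(\mu_t,e^{-\tau})$-private, with $\mu_t^2=\Delta^2(\kappa_t/\sigma_U^2+H_t/\sigma_K^2)$. These squares sum to at most $\mu^2$. The total failure probability is at most $(4T+1)e^{-\tau}\le2T\beta$.

**Accuracy.** By symmetry, $\mathbb E[\mathbf 1_{i\in\mathcal U}\|\Pi a_i\|^2]=\mathbb Ez/N$. Also $\mathbb E\Phi^\top\Phi=(m/d)I_d$. Hence $\hat g$ is unbiased for $\nabla F(\omega)$. From (4) and $\mathbb EZ^2=\mathbb E[z(z+2)]$,
$$\mathbb E\|\hat g\|^2\le\Gamma:=\frac dm\,\zeta G^2+\frac{d^2}m\,T\sigma^2\Psi .$$
Projection does not increase distances, so with step size $\eta$ and a minimizer $\omega^*$,
$$\mathbb E\|\omega^{(t+1)}-\omega^*\|^2\le\mathbb E\|\omega^{(t)}-\omega^*\|^2-2\eta\,\mathbb E[F(\omega^{(t)})-F(\omega^*)]+\eta^2\Gamma .$$
Sum over $t=0,\dots,T-1$ with $\eta=\Lambda/\sqrt{\Gamma T}$. The average of these iterates has expected excess loss at most $\Lambda\sqrt{\Gamma/T}$, which gives (8). ∎

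## Appendix E: Proof of Proposition 4

Draw a public uniform partition into groups of size $g$. In each group, independently use Proposition 3 with
$$\bar C_g=\lfloor2g\bar C/N+2\tau\rfloor,\qquad\bar S_g=\lfloor pg+3\sqrt{pg\tau}\rfloor,$$
$$\underline S_g=\max\{0,\lceil p(g-\bar C_g)-\sqrt{2pg\tau}\rceil\}.$$
Since $1<\tau\le pg\le g/8$, we have $\bar C_g\le g/2$, $\bar S_g\le4pg\le g/2$ and $\underline S_g\le pg$. The width $W_g=\bar S_g-\underline S_g$ satisfies
$$2\sqrt{pg\tau}\le W_g\le2pg\bar C/N+5\sqrt{pg\tau}.$$
Thus $R=W_g$ and $L\le2\bar S_g\le8pg$.

**Privacy.** The number of colluders in an honest client's group is hypergeometric, with mean at most $g\bar C/N$. Inequality (12) also holds for sampling without replacement [20]. So this number exceeds $\bar C_g$ with probability at most $e^{-\tau}$.

Otherwise, the number of honest stragglers in the group dominates $\mathrm{Bin}(g-\bar C_g,p)$. By the Chernoff bound, it is below $\underline S_g$ with probability at most $e^{-\tau}$. The proof of Proposition 1 does not use the upper bound on $S$, so the scheme is $(\mu,2\beta)$-private.

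**Accuracy.** By (12), every group has at most $\bar S_g$ stragglers, except with probability $e^{-\tau}N/g$. Condition on such an outcome. If group $\ell$ has $K_\ell$ survivors, give its estimate weight $K_\ell/K\le2g/N$.

The group errors are independent and centered. By (6), their noise terms total $O(d\sigma^2W_g/(gN))$. With $\nu_\ell^2$ the value of $\nu^2$ in group $\ell$, the other terms total at most
$$\frac{2}{W_gK^2}\sum_\ell K_\ell\nu_\ell^2\le\frac{2\nu^2}{W_gK}.$$
The bounds on $W_g$ and $K\ge N/2$ finish the proof. ∎

## Appendix F: Proof of Proposition 5

Let $Q,Q'$ be the two laws in Definition 1. By data processing, the chi-square divergence of $P_0$ from $P_0'$ is at most $\gamma^2:=e^{\mu^2}-1\le2\mu^2$. Cauchy–Schwarz gives, for every statistic with $|\varphi|\le b$,
$$\mathbb E_Q\varphi-\mathbb E_{Q'}\varphi\le\gamma\sqrt{\mathbb E_{Q'}\varphi^2}+2\beta b.\tag{13}$$

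**Step 1: the adversary's uploads.** In case (a), we may assume $W\ge1$. Put $S_0=\underline S$ and $S_1=\bar S$. Take no colluders and a uniform straggler set of size $S_0$.

In case (b), take a uniform colluder set of size $\bar C$. Put $S_0=\lfloor p(N-\bar C)\rfloor$, and let $S_1$ be any integer in $[pN+\sqrt{pN},\,N/2]$.

Let $\mathcal E$ be the event that at most $S_0$ honest clients straggle. On $\mathcal E$, the adversary recomputes the colluders' uploads and discards random honest uploads until exactly $S_0$ are missing. It now holds the uploads of a set $\mathcal V$ of size $N-S_0$. By symmetry, for every set $A\ni i$ of that size,
$$\Pr(\mathcal E,\ \mathcal V=A,\ i\notin\mathcal N_C)=\lambda\binom N{S_0}^{-1},\qquad\lambda=\Pr(\mathcal E)\Big(1-\frac{|\mathcal N_C|}{N-S_0}\Big).\tag{14}$$
In case (a), $\lambda=1$. In case (b), for large $pN$, the Berry–Esseen theorem gives $\Pr(\mathcal E)\ge1/3$, so $\lambda\ge1/4$. It also gives
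$$\Pr\big(pN+\sqrt{pN}\le S\le N/2\big)\ge1/10.\tag{15}$$

**Step 2: accuracy forces correlation.** Rescale by $2\sqrt d/\Delta$, so that the ball contains $\{\pm1\}^d$. Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw independent inputs in $\{\pm1\}^d$ with independent coordinates and mean $\theta$.

Let $f_{\mathcal U}$ be the server's output when $\mathcal U$ survives, and let $\bar x_{\mathcal U}$ be the corresponding average. Clipping $f_{\mathcal U}$ to $[-1,1]^d$ only reduces its error, so we assume this is done. Put $\alpha^2=\mathbb E\|f_{\mathcal U}-\bar x_{\mathcal U}\|^2$ for a uniform set $\mathcal U$ of size $K=N-S_1$. Suppose $\alpha^2\le d/12$.

Fix $\mathcal U$ and a coordinate $l$, and let $\phi(t)=\mathbb E[f_{\mathcal U,l}\mid\theta_l=t]$. Differentiating the likelihood $\prod_{i\in\mathcal U}(1+tx_{il})/2$ gives
$$\mathbb E\Big[f_{\mathcal U,l}\sum_{i\in\mathcal U}(x_{il}-t)\ \Big|\ \theta_l=t\Big]=(1-t^2)\phi'(t).$$
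Integrate by parts, sum over $l$, and average over $\mathcal U$:
$$\mathbb E\sum_{i\in\mathcal U}\langle f_{\mathcal U},x_i-\theta\rangle=2\,\mathbb E\langle\theta,f_{\mathcal U}\rangle\ge\frac{2d}3-2\alpha\sqrt{d/3}\ge\frac d3.\tag{16}$$
For $i\notin\mathcal U$, the corresponding term has mean zero.

**Step 3: isolating one client.** Let $\pi=K/(N-S_0)$, and let $\mathbb E_{\mathcal U}$ average over the $K$-subsets of $\mathcal V$. For $i\in\mathcal V$, define
$$g_i=\mathbb E_{\mathcal U}[(\mathbf 1_{i\in\mathcal U}-\pi)f_{\mathcal U}],\qquad\bar g_i(x)=\mathbb E_{\mathcal U}[(\mathbf 1_{i\in\mathcal U}-\pi)\bar x_{\mathcal U}].$$
Set both to zero for $i\notin\mathcal V$. The adversary can compute $g_i$, because uploads do not depend on who straggles.

For a uniform $\mathcal V$, put $A_i=\mathbb E\langle g_i,x_i-\theta\rangle$ and $B_i=\mathbb E\|g_i-\bar g_i(x)\|^2$. Then
$$\sum_iA_i\ge(1-\pi)d/3,\qquad\sum_iB_i\le2\pi(1-\pi)\alpha^2.\tag{17}$$
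The first bound follows from (16). For the second, the covariance matrix of the indicators $(\mathbf 1_{i\in\mathcal U})_{i\in\mathcal V}$ has norm $\pi(1-\pi)|\mathcal V|/(|\mathcal V|-1)\le2\pi(1-\pi)$. Apply Bessel's inequality to each coordinate of $f_{\mathcal U}-\bar x_{\mathcal U}$.

**Step 4: applying privacy.** Obtain $x'$ from $x$ by resampling $x_i$ given $\theta$. Fix $\theta$, $x$, $x'$ and the colluder set. Apply (13) to the runs on $x$ and $x'$, with
$$\varphi=\mathbf 1\{\mathcal E,\ i\notin\mathcal N_C\}\,\langle g_i-\bar g_i(x'),\ x_i-\theta\rangle,\qquad|\varphi|\le8(1-\pi)d.$$
Now average, using (14). In the run on $x$, the mean of $\varphi$ is $\lambda A_i$.

Given $\theta$, the vector $x_i-\theta$ is independent of the run on $x'$. Its coordinates are independent and centered, with variance at most one. In that run, $\varphi$ therefore has mean zero and second moment at most $\lambda B_i$. Jensen's inequality gives
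$$\lambda A_i\le\gamma\sqrt{\lambda B_i}+16\beta(1-\pi)d.$$

Sum over $i$, and use (17), Cauchy–Schwarz and $\beta\le\lambda/(96N)$:
$$\lambda(1-\pi)d/6\le\gamma\alpha\sqrt{2\lambda N\pi(1-\pi)}.$$
Since $(1-\pi)/\pi=(S_1-S_0)/K$, we obtain in all cases
$$\alpha^2\ge\min\left\{\frac d{12},\ \frac{\lambda(S_1-S_0)\,d^2}{144\,\mu^2NK}\right\}.$$
Multiplying by $\Delta^2/(4d)$ proves (a). In case (b), every allowed $S_1$ has $S_1-S_0\ge p\bar C+\sqrt{pN}$, and $\alpha^2$ is the error conditional on $S=S_1$. Averaging with (15) proves (b). ∎
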